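# An exact forgetting threshold for recurrent Q-learning with approximate information states

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Q-learning (RQL) with a finite recurrent state is known to converge, and its limit is near-optimal when the state is a good approximate information state (AIS). This paper determines how far these results extend to real-valued states with smooth injective updates. Convergence extends, but the guarantee does not. A one-unit linear network can have zero AIS errors while RQL loses almost all of the optimal value, however fine its Q-table is. The missing quantity is the rate at which the network contracts volume. For every finite POMDP that mixes under independent exploration, we identify the exact contraction threshold. With a smaller budget, the AIS training loss is bounded away from zero at every width. With any larger budget, a noisy two-unit network makes both this loss and the sub-optimality of RQL arbitrarily small. For delayed recall, we also determine the trade-off between contraction and sub-optimality.

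## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) has to compress a growing history. Recurrent Q-learning (RQL) does this with a recurrent network and applies Q-learning to the network's state [HS15, Kap+19].

Seyedsalehi, Akbarzadeh, Sinha and Mahajan [Sey+23] prove that RQL converges when the recurrent state is finite. They bound the sub-optimality of the limit by the errors of an approximate information state (AIS) [Sub+22]. This bound motivates their algorithm RQL-AIS, which trains the network to predict rewards and observations. They list finiteness as a limitation, since the states used in practice are real vectors.

We show that a real-valued state brings a new constraint. It can encode every finite history exactly, but RQL sees only its long-run distribution. In that distribution, a network with injective updates can hold new information only by contracting volume. We determine how much contraction is needed.

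**Review of earlier work on recurrent states and forgetting.** Kara and Yüksel [KY24] prove convergence of tabular Q-learning for general ergodic data, and near-optimality for quantized beliefs and finite windows under regularity assumptions. The AIS bound is extended to periodic policies in [SGM24]. Eberhard, Muehlebach and Vernade [EMV25] show that exponential memory traces can be injective on finite histories, note that this can fail for infinite histories, and bound the capacity of Lipschitz readouts. Frozen recurrent networks are evaluated empirically in [WHJ26]. These works do not identify the contraction that a POMDP requires.

That memory requires forgetting is an old idea. It appears in the study of vanishing gradients [BSF94] and reversible networks [Mac+18], and in physics as Landauer's principle [Lan61]. Still et al. [Sti+12] relate dissipation to the difference between the information a state holds about its last input and about its next one. Garner et al. [Gar+17] show that minimal predictive memories are the least dissipative predictive generators of a process. Our threshold is the difference from [Sti+12], evaluated at the predictive state of the POMDP. Lemma 1 is an entropy balance of the kind used there and in [Rue96, FH09]. Our construction borrows bits-back coding [TBB19], reversible embedding [Ben73] and coupling layers [DSB17].

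**Contributions.** First, we find the exact contraction rate needed to make the AIS loss vanish (Theorem 2). The lower bound holds at every width. The matching construction needs neither filter stability nor a finite information state. Second, we determine the best performance of RQL on delayed recall under a contraction budget (Theorem 3). Third, we show that zero AIS errors give no guarantee for RQL once the state is real-valued (Corollary 1 and Proposition 1). To our knowledge, these results are new.

## 2 Background

**POMDPs.** Consider a finite POMDP $\langle\mathcal S,\mathcal Y,\mathcal A,P,O,r,\gamma\rangle$ with rewards $R_t=r(S_t,A_t)\in[0,1]$. The *input* at time $t$ is $X_t=(A_{t-1},Y_t)$, and $\mathcal X$ is the set of possible inputs. The history is $H_t=X_{1:t}$. The optimal value functions, as functions of the belief, are $V^\star$ and $Q^\star$. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, both in nats.

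**Approximate information states.** Let $Z_t$ be a function of $H_t$. Predictors $\tilde r(z,a)$ and $\tilde P(\cdot\mid z,a)$ have *AIS errors* $(\varepsilon_t,\delta_t)$ if, at every history and action, they give the mean reward within $\varepsilon_t$ and the law of $Z_{t+1}$ within $\delta_t$ in an integral probability metric. We call $Z_t$ an *exact information state* if some measurable predictors have zero errors for all $t\ge1$.

**Recurrent networks.** A network with $d$ units has a compact convex state space $K\subset\mathbb R^d$ with nonempty interior, and evolves as
$$Z_t=f_{X_t,W_t}(Z_{t-1}).$$
Here $W_t$ is i.i.d. internal noise, independent of the environment. The noise is absent in a *deterministic* network.

**Recurrent Q-learning.** Partition $K$ into finitely many Borel cells, and let $C_t$ be the cell of $Z_t$. RQL updates
$$\widehat Q_{t+1}(C_t,A_t)=(1-\alpha_t)\widehat Q_t(C_t,A_t)+\alpha_t\bigl[R_t+\gamma\max_a\widehat Q_t(C_{t+1},a)\bigr].$$

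For a finite recurrent state, [Sey+23, Theorem 3] bounds the sub-optimality of the limit by the AIS errors of the long-run average rewards and transitions. These averages coincide with exact predictors whenever exact predictors exist. Thus a finite exact information state makes RQL optimal.

## 3 Theoretical results

Section 3.1 shows that RQL still converges and defines the quantities of interest. Section 3.2 gives the threshold.

### 3.1 Establishing convergence with a real-valued state

The following assumptions hold throughout.

- **(B1)** Each $f_{x,w}\colon K\to K$ is injective and $C^1$, and depends measurably on $w$. The functions $\log|\det Df_{x,w}|$ are uniformly bounded.
- **(B2)** Exploration draws actions independently from a distribution $\pi_{\rm expl}$ with smallest probability $p>0$. The chain $S_t$ is irreducible and aperiodic, and starts in its stationary law. The chain $(S_t,Z_t)$ has a unique stationary law $\xi$.
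- **(B3)** Each cell has positive $\xi$-mass and a $\xi$-null boundary. We call such a partition a *table*. The learning rate at the $n$th visit to a cell–action pair is $1/(n+1)$.

Assumption (B1) covers tanh networks with an invertible recurrent matrix, and stable linear recurrences with invertible, possibly input-dependent, matrices. The uniqueness in (B2) holds, for example, when the updates are uniform contractions.

Unless stated otherwise, random variables refer to the two-sided stationary process. Let $\mathcal F_t=\sigma(X_u:u\le t)$ and $\mathcal G_t=\sigma(X_u,Z_u:u\le t)$, and let $B_t=\mathbb P(S_t=\cdot\mid\mathcal F_t)$. Define the *entropy rate* of the inputs and the *contraction rate* of the network by
$$\mathsf h=\mathsf H(X_1\mid\mathcal F_0),\qquad \chi=-\mathbb E\log|\det Df_{X_1,W_1}(Z_0)|.$$

We use two performance measures, both computed along an exploration trajectory. The *sub-optimality* of the greedy policy $\pi$ of the limit of RQL is
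$$\ell=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\bigl[V_t^\star(H_t)-V_t^\pi(H_t,Z_t)\bigr].$$
A lower bound on $\ell$ is also a lower bound on the worst case over histories, which is the criterion in [Sey+23].

For a fixed $\lambda\in(0,1)$, the *AIS loss* $\mathcal L$ is the infimum, over continuous predictors $\tilde r$ and $\tilde P^y$, of the long-run average of
$$\mathbb E\Bigl[\lambda\bigl|\mathbb E[R_t\mid H_t,A_t]-\tilde r(Z_t,A_t)\bigr|^2+(1-\lambda)\bigl\|\mathbb P(Y_{t+1}=\cdot\mid H_t,A_t)-\tilde P^y(\cdot\mid Z_t,A_t)\bigr\|_2^2\Bigr].$$
Up to an additive constant, this average is the population training loss of RQL-AIS with one-hot observations.

**Theorem 1.** *The iterates of RQL converge almost surely to the solution of*
$$Q_\xi(c,a)=\mathbb E\bigl[R_0+\gamma\max_{a'}Q_\xi(C_1,a')\bigm|C_0=c,\ A_0=a\bigr].\tag{1}$$
*Moreover, $\mathbb P(S_0=\cdot\mid\mathcal G_0)=B_0$, and the long-run averages above equal their stationary counterparts. In particular,*
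$$\ell=\mathbb E^\pi\Bigl[V^\star(B_0)-\sum_{j\ge0}\gamma^jR_j\Bigr],\tag{2}$$
*where $\mathbb E^\pi$ explores before time $0$ and follows $\pi$ from time $0$ on.*

This follows from known ergodic results, as shown in Appendix A.

### 3.2 Characterizing the contraction needed for a small AIS loss

If $X$ is finite-valued and $U$ takes values in a compact metric space, then
$$\mathsf H(X\mid U)=\inf_k\ \mathbb E[-\log k(X\mid U)],\tag{3}$$
where $k$ ranges over continuous positive kernels. To see this, mix the posterior with a little of the uniform law and approximate the result in $L^1$.

**Lemma 1.** *Every network satisfies $\mathsf H(X_0\mid Z_0)\ge\mathsf h-\chi$.*

*Proof.* Run a copy $\tilde Z_t$ of the network from an independent uniform point of $K$. Given $X_{1:n}$ and $W_{1:n}$, the density of $\tilde Z_n$ relative to the uniform law is the reciprocal of the absolute Jacobian determinant of the composed map. Mutual information is at most the mean divergence from any fixed reference law. Hence
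$$\mathsf I(X_{1:n};\tilde Z_n\mid W_{1:n})\le-\sum_{t=1}^n\mathbb E\log|\det Df_{X_t,W_t}(\tilde Z_{t-1})|.$$

By injectivity, $(X_{t+1:n},W_{1:n},\tilde Z_n)$ determines $\tilde Z_t$. For each kernel $k$ in (3), the chain rule therefore gives
$$\mathsf H(X_{1:n}\mid\tilde Z_n,W_{1:n})\le\sum_{t=1}^n\mathsf H(X_t\mid\tilde Z_t)\le\sum_{t=1}^n\mathbb E[-\log k(X_t\mid\tilde Z_t)].$$

The two left sides add up to $\mathsf H(X_{1:n})\ge n\mathsf h$. Divide by $n$ and let $n\to\infty$. Averages of continuous functions converge to their stationary means (Appendix A), so $\mathsf h\le\chi+\mathbb E[-\log k(X_0\mid Z_0)]$. Now apply (3). ∎

For $x=(a,y)$, define the matrix
$$T_x(s,s')=\pi_{\rm expl}(a)P(s'\mid s,a)O(y\mid s',a).$$
Let $\mathcal V\subset\mathbb R^{\mathcal S}$ be the smallest subspace that contains $\mathbf 1$ and every $r(\cdot,a)$ and is invariant under every $T_x$. The *predictive state* $M_t$ is the linear functional $v\mapsto B_tv$ on $\mathcal V$ (compare [LSS01]). It may take uncountably many values.

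**Definition 1.** The *erasure rate* of the POMDP under $\pi_{\rm expl}$ is
$$\mathcal E=\mathsf H(X_1\mid M_0)-\mathsf H(X_1\mid M_1)=\mathsf h-\mathsf H(X_0\mid M_0).$$
The two expressions agree because $\mathbb P(X_1=x\mid\mathcal F_0)=M_0T_x\mathbf 1$.

**Theorem 2.** *Fix a POMDP, an exploration distribution and a budget $\chi_0$.*

- ***Lower bound:** If $\chi_0<\mathcal E$, there is $c>0$ such that every network with $\chi\le\chi_0$ has $\mathcal L\ge c$. The network may be deterministic or noisy and may have any number of units.*
- ***Matching construction:** If $\chi_0>\mathcal E$, then for every $\eta>0$ there are a two-unit network and a table with $\chi\le\chi_0$, $\mathcal L\le\eta$ and $\ell\le\eta$.*

*Proof outline.* A small AIS loss forces $Z_0$ to nearly determine $M_0$. Then $Z_0$ reveals about as much about $X_0$ as $M_0$ does, and Lemma 1 gives the lower bound.

The construction has to track $M_t$ while revealing almost nothing more about the last input. We first build a finite randomized agent that does this. It works in cycles. In each cycle it reads a short window, samples a very fine cell of the predictive state from its posterior, and propagates that cell for a much longer time. The initial error does not depend on the cell size and is not amplified by propagation, so filter stability is not needed. We then turn any finite agent into a smooth network whose contraction rate approaches the agent's information cost. The complete proof is in Appendix B. ∎

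**Remark 1.** If $M_t$ takes finitely many values, expanding $\mathsf H(M_0,X_1)$ in two ways gives $\mathcal E=\mathsf H(M_0\mid M_1,X_1)$. For a fully observed MDP whose states have distinct predictive states, this is $\mathsf H(S_0\mid S_1,A_0)$. In every POMDP, appending independent noise to the observations raises $\mathsf h$ and leaves $\mathcal E$ unchanged.

**Remark 2.** Suppose that gradients are kept from vanishing by making every singular value of $Df_{x,w}$ at least $e^{-1/\tau}$. Then $\chi\le d/\tau$. Driving the AIS loss to zero in this class therefore requires $d\ge\mathcal E\tau$ units, even with exact arithmetic.

## 4 RQL under a contraction budget

A positive AIS loss need not hurt control in every POMDP. We now show that it can, and by how much.

### 4.1 The trade-off for delayed recall

In the *recall task* with $m\ge2$ symbols and delay $L\ge0$, observations are i.i.d. and uniform on $\{1,\dots,m\}$. The state is $Y_{t-L:t}$, the actions are the $m$ symbols, and the reward is $\mathbb 1\{A_t=Y_{t-L}\}$. Here $V^\star(B_0)=1/(1-\gamma)$ and $\mathcal E=\log m$.

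For $0\le\chi_0\le\log m$, let $D_m(\chi_0)$ be the unique $D\in[0,1-1/m]$ with
$$-D\log D-(1-D)\log(1-D)+D\log(m-1)=\log m-\chi_0.$$
This is Shannon's distortion–rate function for a uniform source.

**Theorem 3.** *Let $0<\chi_0\le\log m$. Over all networks with $\chi\le\chi_0$ and all tables,*
$$\frac{1-\gamma^{L+1}}{1-\gamma}\,D_m(\chi_0)\ \le\ \inf\ell\ \le\ \frac{D_m(\chi_0)}{1-\gamma}.$$
*For networks whose updates ignore the action, the infimum equals the right side.*

*Proof.* Since $\mathsf h=\log m+\mathsf H(A_0)$, Lemma 1 gives
$$\mathsf H(Y_0\mid Z_0)\ge\mathsf H(X_0\mid Z_0)-\mathsf H(A_{-1})\ge\log m-\chi_0.$$

Consider (2). For $0\le j\le L$, the action $A_j$ is a guess of $Y_u$, where $u=j-L\le0$. This guess is a function of $Z_u$ and of later randomness that is independent of $(Y_u,Z_u)$. By Fano's inequality, it is wrong with probability at least $D_m(\chi_0)$. Summing over $j$ gives the lower bound. If the updates ignore the action, the law of $(Y_t,Z_t)_t$ does not depend on the policy, and the argument applies to every $j\ge0$.

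For the upper bound, take $D$ slightly above $D_m(\chi_0)$. Pass each observation through the $m$-ary symmetric channel with error probability $D$, and store the last $L+1$ outputs. In the terminology of Appendix B, this is a finite agent whose cost is the mutual information of the channel, which is less than $\chi_0$.

Lemma 4 turns it into networks that ignore the action and have $\chi\le\chi_0$. Their cells predict $Y_{t-L}$ with error probability $D+o(1)$. For such networks, (1) shows that $Q_\xi(c,a)$ is $\mathbb P(Y_{-L}=a\mid C_0=c)$ plus a term independent of $a$. So RQL makes the best guess given the cell, and $\ell\le(D+o(1))/(1-\gamma)$. ∎

**Remark 3.** The proof of the lower bound applies to (2) for every measurable policy of the recurrent state. If the policy also sees the last $w\le L$ inputs, the same proof applies with $L-w$ in place of $L$.

### 4.2 Exact information states on which RQL fails

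**Corollary 1.** *For every $\eta>0$, there are a finite POMDP and a deterministic one-unit linear network whose state is an exact information state, and for which every table has $\ell\ge(1-\eta)/(1-\gamma)$.*

*Proof.* Take the recall task with $L=0$. Let $Z_0=0$ and $Z_t=\theta Z_{t-1}+Y_t$ on $K=[0,m/(1-\theta)]$, with $\theta\in(0,1)$ transcendental. Distinct finite observation sequences give distinct states. Hence an exact reward predictor can be defined on the countable set of reachable states. The law of $Z_{t+1}$ depends only on $Z_t$, so $\varepsilon_t=\delta_t=0$.

The contraction rate is $\log(1/\theta)$. By Theorem 3, $(1-\gamma)\ell\ge D_m(\log(1/\theta))$, which tends to $1-1/m$ as $\theta\to1$. Take $m$ large. ∎

The failure can also occur from the first step, with a table that is able to represent a near-optimal policy.

**Proposition 1.** *Take the recall task with $L=0$ and symbols $\pm1$. Let $Z_0=0$ and $Z_t=\theta Z_{t-1}+Y_t$, where $\theta=2^{-1/k}$ and $k\ge3$. Then $Z_t$ is an exact information state. For every table whose cells do not straddle $0$, the policy learned by RQL, started from $Z_0=0$, satisfies*
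$$\mathbb E[R_t]\le\tfrac12+\min(t-1,k)^{-1/2}\qquad(t\ge2).$$
*Yet for every $T$, every sufficiently fine table contains a policy with $R_1=\dots=R_T=1$.*

*Proof.* If two observation sequences gave the same state, $\theta$ would be a root of an integer polynomial with leading coefficient $\pm1$. (When the lengths agree, divide the difference by $2$.) This is impossible because $\theta^k=1/2$ is not an algebraic integer. The first and last claims follow, and so does $Z_t\ne0$ for $t\ge1$.

In stationarity, grouping terms modulo $k$ gives $\theta Z_{t-1}=\sum_{i=1}^k\theta^iU_i$, with the $U_i$ independent and uniform on $[-2,2]$, as in [Win35]. No summand is wider than the others combined. Hence the density $g$ of the sum is even and strictly decreasing on the positive part of its support. The joint density of $(Y_t,Z_t)$ is $g(z-y)/2$. So RQL learns the policy $A_t=\operatorname{sign}Z_t$.

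Started from $Z_0=0$, this policy has $\mathbb E[R_t]=\frac12+\frac12\mathbb P(|\theta Z_{t-1}|<1)$. The signed sum $\theta Z_{t-1}$ has $n=\min(t-1,k)$ coefficients of size at least $1/2$. By the Erdős–Littlewood–Offord inequality [Erd45], it lies in any half-open interval of length one with probability at most $\binom n{\lfloor n/2\rfloor}2^{-n}\le n^{-1/2}$. Two such intervals cover $(-1,1)$. ∎

**Discussion of the results.** These examples are consistent with [Sey+23]. Their exact predictors are defined on a countable set, which the long-run averages used by RQL cannot resolve. Requiring continuous predictors removes this discrepancy, but then the AIS loss has the floor given by Theorem 2.

## 5 Conclusion

The convergence of RQL extends to real-valued recurrent states, but an exact information state no longer makes the limit good. Among smooth networks with injective updates, the erasure rate of the POMDP is the exact contraction threshold for driving the AIS loss to zero. Below the threshold, RQL can lose almost all of the optimal value, regardless of the width of the network or the size of the table.

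## A Proof of claims in Theorem 1

We use two published results.

- [Bre60]: For a Feller chain on a compact space with a unique stationary law, time averages of continuous functions converge almost surely to their stationary means, from every initial state.
- [KY24, Theorem 2.1]: Run tabular Q-learning with the rates in (B3). Suppose that, almost surely, every pair is visited infinitely often and its empirical mean reward and transition frequencies converge to fixed limits. Then the iterates converge almost surely to the optimal Q-function of the limiting model.

Blocks $(S_u,X_u,Z_u)_{t\le u\le t+j}$ of any fixed length form a chain to which the first result applies. Their empirical laws therefore converge weakly, almost surely. Cell boundaries are null, so averages of functions of the cells also converge. The second result now gives (1).

Expected averages converge as well. The averaged functions may also depend continuously on $\mathbb P(S_t=\cdot\mid H_t)$, which becomes $B_t$ in the limit. Indeed, by martingale convergence, the posterior given the last $j$ inputs approximates both in $L^1$, uniformly over $t\ge j$, as $j\to\infty$.

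Along the exploration trajectory,
$$\mathbb E\bigl[g\cdot(\mathbb 1\{S_t=s\}-\mathbb P(S_t=s\mid H_t))\bigr]=0$$
for every continuous function $g$ of the most recent inputs and recurrent states. Averaging and passing to the limit gives $\mathbb P(S_0=\cdot\mid\mathcal G_0)=B_0$.

Finally, the mean reward $j$ steps after switching to $\pi$ at time $t$ is
$$\mathbb E\Bigl[R_{t+j}\prod_{i=0}^j\frac{\mathbb 1\{A_{t+i}=\pi(C_{t+i})\}}{\pi_{\rm expl}(A_{t+i})}\Bigr].$$
Its time average converges to the stationary value. Summing with weights $\gamma^j$ gives (2). ∎

## B Proof of claims in Theorem 2

For a functional $\nu$ on $\mathcal V$, let $\|\nu\|=\max\{|\nu v|:v\in\mathcal V,\ \|v\|_\infty\le1\}$. We also fix a Euclidean norm $|\cdot|$ on these functionals. The matrices $T_x$ are nonnegative and sum to a stochastic matrix. This fact and Bayes' rule give
$$\sum_x\|\nu T_x\|\le\|\nu\|,\qquad \mathbb E[M_{t+1}\mathbb 1\{X_{t+1}=x\}\mid\mathcal G_t]=M_tT_x.\tag{4}$$
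Moreover, $M_{t+1}=\phi(M_t,X_{t+1})$, where $\phi(\nu,x)=\nu T_x/(\nu T_x\mathbf 1)$. When the denominator is zero, let $\phi$ be any fixed predictive state.

### B.1 A small AIS loss requires contraction

**Lemma 2.** *There is a constant $c_1$, independent of the network, such that $\mathbb E\|M_0-\mathbb E[M_0\mid Z_0]\|\le c_1\sqrt{\mathcal L}$.*

*Proof.* For $v\in\mathcal V$, let $\Delta(v)=\mathbb E|M_0v-\mathbb E[M_0v\mid Z_0]|$. For every bounded measurable $g$,
$$\Delta(v)\le2\,\mathbb E|M_0v-g(Z_0)|.$$
By the definition of $\mathcal L$ and Theorem 1, both $\Delta(r(\cdot,a))$ and $\Delta(T_x\mathbf 1)$ are $O(\sqrt{\mathcal L})$. Also $\Delta(\mathbf 1)=0$.

Let $g(Z_1)=\mathbb E[M_1v\mid Z_1]$ and $\bar g(z)=\mathbb E[g(f_{x,W_1}(z))]$. By (4), $M_0T_xv$ is within $\Delta(v)$ in $L^1$ of
$$\mathbb E[g(Z_1)\mathbb 1\{X_1=x\}\mid\mathcal G_0]=(M_0T_x\mathbf 1)\,\bar g(Z_0).$$
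Replacing $M_0T_x\mathbf 1$ by its conditional mean given $Z_0$ yields
$$\Delta(T_xv)\le2\Delta(v)+2\|v\|_\infty\Delta(T_x\mathbf 1).$$
A basis of $\mathcal V$ is obtained from $\mathbf 1$ and the reward vectors by finitely many applications of the $T_x$. The claim follows. ∎

Suppose that a sequence of networks has $\chi\le\chi_0$ and $\mathcal L\to0$. Fix a continuous positive kernel $k$ on the compact convex set of predictive states. By Lemmas 1 and 2,
$$\mathsf h-\chi_0\le\mathsf H(X_0\mid Z_0)\le\mathbb E\bigl[-\log k(X_0\mid\mathbb E[M_0\mid Z_0])\bigr]\longrightarrow\mathbb E[-\log k(X_0\mid M_0)].$$
By (3), $\chi_0\ge\mathcal E$. This proves the lower bound.

### B.2 A finite agent that attains the erasure rate

A *finite agent* is a finite set $\mathcal C$ with an update kernel $\kappa(c'\mid c,x)$ such that $(S_t,C_t)$ has a unique stationary law. Its *cost* is
$$J(\kappa)=\mathsf H(X_1\mid C_0)-\mathsf H(X_1\mid C_1).$$

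**Lemma 3.** *There is a sequence of finite agents with $\mathbb E|M_0-\mathbb E[M_0\mid C_0]|^2\to0$ and $\limsup J(\kappa)\le\mathcal E$.*

*Proof.* Let $k\to\infty$, and put $n=k^2$ and $\rho=k^{-3}$. Partition the set of predictive states into finitely many Borel cells of $\|\cdot\|$-diameter at most $\rho$. Let $G_t$ be the cell of $M_t$, and define
$$\mu(g)=\mathbb E[M_0\mathbb 1\{G_0=g\}],\qquad \bar m(g)=\mathbb E[M_0\mid G_0=g],$$
$$\kappa_0(g'\mid g,x)=\mathbb P(\phi(M_0,x)\in g'\mid G_0=g).$$
On null cells, let $\bar m(g)$ be any point of $g$ and let $\kappa_0$ be arbitrary.

*The agent.* The agent works in cycles of length $k+n$ and stores its phase. It first records $k$ inputs. On receiving the last of them, at a time we call $0$, it draws $\tilde G_0$ from the conditional law of $G_0$ given $X_{-k+1:0}$ and discards the record. For the next $n$ steps it updates $\tilde G_t$ by $\kappa_0$. It then discards $\tilde G_n$ and starts again.

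Since $S_t$ is irreducible and aperiodic, the stationary law is unique, and the phase is uniform and independent of the environment.

*Propagation of the error.* Let $\mu_t(g)=\mathbb E[M_t\mathbb 1\{\tilde G_t=g\}]$, and give such families the norm $\|\mu_t\|_1=\sum_g\|\mu_t(g)\|$. The agent uses only past inputs and private randomness. Hence $\mu_{t+1}=\Gamma\mu_t$, where
$$(\Gamma\nu)(g')=\sum_{g,x}\kappa_0(g'\mid g,x)\,\nu(g)T_x.$$
By (4), $\Gamma$ is nonexpansive. Stationarity and the definition of $\kappa_0$ give
$$\begin{aligned}\mu(g')&=\sum_x\mathbb E[\mathbb 1\{\phi(M_0,x)\in g'\}\,M_0T_x],\\ (\Gamma\mu)(g')&=\sum_x\mathbb E[\mathbb 1\{\phi(M_0,x)\in g'\}\,\bar m(G_0)T_x].\end{aligned}\tag{5}$$
So $\|\Gamma\mu-\mu\|_1\le\rho$.

By the rule for drawing $\tilde G_0$,
$$\mu_0(g)=\mathbb E\bigl[\mathbb E[M_0\mid X_{-k+1:0}]\,\mathbb 1\{G_0=g\}\bigr].$$
Therefore, uniformly over $0\le t\le n$,
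$$\|\mu_t-\mu\|_1\le\mathbb E\bigl\|M_0-\mathbb E[M_0\mid X_{-k+1:0}]\bigr\|+n\rho=o(1),\tag{6}$$
by martingale convergence.

*Tracking.* We have
$$\mathbb E|M_t-\bar m(\tilde G_t)|^2=\mathbb E|M_0|^2-2\sum_g\langle\mu_t(g),\bar m(g)\rangle+\sum_g(\mu_t(g)\mathbf 1)\,|\bar m(g)|^2.$$
This is affine in $\mu_t$ with bounded coefficients. At $\mu$ it equals $\mathbb E|M_0-\bar m(G_0)|^2=O(\rho^2)$. By (6), it is $o(1)$.

Hence $\mathbb E[M_t\mid\tilde G_t]-M_t\to0$ in $L^2$. Since $\mathbb P(X_{t+1}=x\mid\tilde G_t)=\mathbb E[M_t\mid\tilde G_t]T_x\mathbf 1$, continuity of entropy gives
$$\mathsf H(X_{t+1}\mid\tilde G_t)=\mathsf h+o(1).$$

*Uncertainty about the last input.* For $t<n$,
$$\mathbb P(X_{t+1}=x,\tilde G_{t+1}=g')=\sum_g\kappa_0(g'\mid g,x)\,\mu_t(g)T_x\mathbf 1.$$
Compare the summands of (5) for each $x$, and use (6). This law is then within $o(1)$, in $\ell_1$, of the law of $(X_1,G_1)$.

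If two joint laws are at $\ell_1$-distance at most $\epsilon<1$, their conditional entropies of the $\mathcal X$-valued coordinate differ by at most $\epsilon\log(|\mathcal X|/\epsilon)-\log(1-\epsilon)$. To see this, mix either posterior with weight $\epsilon$ of the uniform law and use it in (3). The bound does not involve the number of cells. Thus
$$\mathsf H(X_{t+1}\mid\tilde G_{t+1})\ge\mathsf H(X_1\mid G_1)-o(1)\ge\mathsf H(X_1\mid M_1)-o(1).$$

The cost and the tracking error are averages over phases. The phases not covered above have total weight $O(1/k)$ and bounded contributions. The lemma follows. ∎

### B.3 Realizing a finite agent with two smooth units

**Lemma 4.** *For every finite agent $\kappa$, there is a sequence of two-unit networks, with tables indexed by $\mathcal C$, such that $\chi\to J(\kappa)$ and the law of $(S_0,C_0)$ converges to its law under $\kappa$. In the recall task, if $\kappa$ ignores the action, so do the networks.*

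*Proof.* Mix $\kappa$ with a vanishing amount of the uniform law. By uniqueness, the stationary law and the cost converge to the original ones. So we may assume that $\kappa>0$. Then the backward kernel
$$\bar\kappa(c\mid c',x)=\mathbb P(C_0=c\mid C_1=c',X_1=x)$$
is also positive. Since $\mathsf H(C_0)=\mathsf H(C_1)$,
$$\mathbb E\log\frac{\kappa(C_1\mid C_0,X_1)}{\bar\kappa(C_0\mid C_1,X_1)}=\mathsf H(C_0,X_1)-\mathsf H(C_1,X_1)=J(\kappa).\tag{7}$$

*A piecewise affine map.* Write $\mathcal C=\{0,\dots,N-1\}$ and $I_c=[c,c+1)$. Given $x$ and a uniform $w\in[0,1)$, define a bijection $F$ of $[0,N)$ as follows.

1. Rotate each $I_c$ by $w$ modulo one.
2. Split each source $I_c$ into pieces of lengths $\kappa(c'\mid c,x)$, and each target $I_{c'}$ into pieces of lengths $\bar\kappa(c\mid c',x)$.
3. Map the piece $c'$ of $I_c$ onto the piece $c$ of $I_{c'}$ by an increasing affine map.

For any $u\in I_c$, the point $F(u)$ lies in $I_{c'}$ with probability $\kappa(c'\mid c,x)$. In that case $F'(u)=\bar\kappa/\kappa$. All slopes lie in $[1/\Lambda,\Lambda]$ for some $\Lambda$, and $F(u)$ has density at most $\Lambda$. The breakpoints of $F$ are the integers and at most $N$ further points in each $I_c$, each uniformly distributed.

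*Smoothing.* Let $\beta\to0$. Constants below may depend on $\kappa$ but not on $\beta$. Outside $[0,N)$, extend $F$ and $F^{-1}$ by $0$, and extend $F'$ by $1$. Convolve these three functions with a smooth even probability density supported in $[-\beta,\beta]$, obtaining $\hat F$, $\hat G$ and $\hat s$. Define
$$u'=\hat F(u)+\hat s(u)v,\qquad v'=\hat G(u')-u.\tag{8}$$
This is a diffeomorphism of $\mathbb R^2$ with Jacobian determinant $\hat s(u)$.

Let $K=[-N-1,N+1]^2$. After (8), apply to each coordinate a fixed smooth map $\mathbb R\to(-N-1,N+1)$ that has positive derivative and is the identity on $[-N,N]$. The result is an injective smooth map of $K$ into itself. The image of $K$ under (8) is bounded uniformly in $\beta$, so the log-Jacobian of the result is too.

Call a step *clean* if $|v|\le\beta$, $u\in[0,N)$, and $u$ is farther than $(\Lambda+1)\beta$ from every breakpoint. In a clean step, $u'=F(u+v)$, and this point is farther than $\beta$ from the ends of its image piece. Hence $\hat G(u')=u+v$. So $v'=v$, $\lfloor u'\rfloor=\lfloor F(u)\rfloor$, and the Jacobian determinant is $F'(u)$.

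*Resets.* Independently at each step, with probability $\sqrt\beta$, replace the update by
$$z\mapsto(\tfrac12,0)+\frac{\beta z}{4(N+1)}+\omega,\qquad\omega\text{ uniform on }[-\beta/2,\beta/2]^2.$$
The resulting network satisfies (B1). Whatever $z$ is, a reset has density $\beta^{-2}$ on the square $(\frac12,0)+[-\beta/4,\beta/4]^2$. So the recurrent state regenerates from a fixed law with probability $\sqrt\beta/4$ per step, independently of the environment. This gives the uniqueness in (B2).

Form a table by cutting the $u$-axis at $\xi$-null points within $\beta$ of $1,\dots,N-1$.

*The limit.* After a reset, $|v|\le\beta$ and $u$ is close to $1/2$. Each later step has probability $O(\beta)$ of being the first unclean one. For the integer breakpoints this follows from the density bound on the preceding output, and for the others from their uniform distribution. The mean time since the last reset is $O(\beta^{-1/2})$. Hence, in stationarity, all steps since the last reset are clean with probability $1-O(\sqrt\beta)$.

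Until the first unclean step, the cell process can be coupled with the agent $\kappa$ restarted in state $0$ at each reset. By uniqueness, the stationary law of the restarted agent converges to that of $\kappa$. So the law of $(S_0,C_0)$ converges, and all cells eventually have positive mass.

By (7), the coupled clean steps contribute $J(\kappa)+o(1)$ to $\chi$. The other non-reset steps contribute $O(\sqrt\beta)$, and the resets contribute $O(\sqrt\beta\log(1/\beta))$. Thus $\chi\to J(\kappa)$.

For the last claim, $A_0$ is independent of $(C_0,Y_1,C_1)$. So neither $\bar\kappa$ nor $F$ depends on the action. ∎

### B.4 Tracking the predictive state makes RQL near-optimal

**Lemma 5.** *If a sequence of networks and tables has $\mathbb E|M_0-\mathbb E[M_0\mid C_0]|^2\to0$, then $\mathcal L\to0$ and $\ell\to0$.*

*Proof.* The mean reward and the law of the next observation are linear in $M_0$. Predictors based on $C_0$ can be approximated in $L^2(\xi)$ by continuous predictors. So $\mathcal L\to0$.

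Let $q_t(a)=Q^\star(B_t,a)$. The value vector of each policy lies in $\mathcal V$ and has entries in $[0,1/(1-\gamma)]$. So $q_t(a)$ is a Lipschitz function of $M_t$. Hence
$$\zeta=\max_a\bigl|q_0(a)-\mathbb E[q_0(a)\mid C_0]\bigr|$$
satisfies $\mathbb E\zeta\to0$.

Put $e_t=\max_a|q_t(a)-Q_\xi(C_t,a)|\le1/(1-\gamma)$. By Theorem 1,
$$q_0(a)=\mathbb E[R_0+\gamma\max_{a'}q_1(a')\mid\mathcal G_0,A_0=a].$$
Condition on $C_0$ and subtract (1) to get
$$e_0\le\zeta+\gamma\max_a\mathbb E[e_1\mid C_0,A_0=a].$$
For $b\ge0$, Jensen's inequality, the bound $\pi_{\rm expl}\ge p$ and stationarity now give
$$\mathbb E(e_0-\gamma b)^+\le\mathbb E\zeta+p^{-1}\mathbb E(e_0-b)^+.$$
Start from $b=1/(1-\gamma)$ and iterate. Then $\mathbb E(e_0-\gamma^j/(1-\gamma))^+\to0$ for every $j$, and so $\mathbb Ee_0\to0$.

The law of the first $j$ steps under $\pi$ has density at most $p^{-j}$ relative to exploration. Telescoping (2) gives
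$$\ell=\sum_{j\ge0}\gamma^j\,\mathbb E^\pi\bigl[\max_aq_j(a)-q_j(A_j)\bigr]\le\sum_{j\ge0}\gamma^j\min\Bigl\{\frac1{1-\gamma},\ 2p^{-j}\mathbb Ee_0\Bigr\},$$
which tends to zero by dominated convergence. ∎

To finish the construction, apply Lemma 4 to the agents of Lemma 3. Both for these agents and for networks, $\mathbb E[M_0\mid C_0]$ is the restriction of $\mathbb P(S_0=\cdot\mid C_0)$ to $\mathcal V$. So the tracking error $\mathbb E|M_0|^2-\mathbb E|\mathbb E[M_0\mid C_0]|^2$ is a continuous function of the law of $(S_0,C_0)$. A diagonal choice gives two-unit networks with $\limsup\chi\le\mathcal E$ and vanishing tracking error. Lemma 5 completes the proof of Theorem 2. ∎

## C Limitations

Exploration here does not depend on the recurrent state, whereas [Sey+23] allow such dependence. Updates must be injective with nonvanishing Jacobian determinant, so an LSTM or GRU is covered only when its weights give these properties.

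The lower bounds include deterministic networks, and both examples in Section 4.2 are deterministic. The matching constructions use internal noise and knowledge of the model. We do not know whether noise can always be removed, and we do not claim that gradient training finds these networks.

The upper bounds concern sub-optimality averaged over exploration histories. They give no bound on table size or sample complexity. The constant $c$ in Theorem 2 is not explicit.
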